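# Abstracting Diffuse Causal Models by Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constructive abstraction, a macro-variable may be any function of its cluster of micro-variables. We give conditions under which averages are enough. We consider recursive causal models with values in $[0,1]$ and a designated outcome. We assume that they are *diffuse*: interventions that are close in a weighted mean have similar outcomes. The *dimension* of such a model counts the nearly orthogonal directions in which interventions can move the outcome.

If abstractions with $N$ states predict the outcome to within $\varepsilon$ for every grouping of the micro-variables, or just for random groupings, then the dimension is polynomial in $N$. Conversely, a model of depth $d$ and dimension $D$ has, for every grouping, an abstraction with error $O(d\varepsilon)$ and polynomially many states in $D$, whose macro-variables are sparse codes of averages. The exponents depend on the error, diffuseness, depth, and number of groups, but not on the number of micro-variables.

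We also find a sharp threshold for models of any depth. Consider the models whose equations each take boundedly many forms as the context varies, and whose weighted interactions of order $q$ are bounded by a log-convex sequence $B_q$. They all have abstractions of bounded size, for each error and each number of groups, exactly when $\sum_q B_{q-1}/B_q$ diverges.

## 1 Introduction

A gas is described by its temperature, an electorate by vote shares, and a region of the brain by a mean firing rate. In each case many micro-variables give way to a few macro-variables, and in each case the macro-variables are averages. Rubenstein et al. (2017) and Beckers and Halpern (2019) (BH from now on) defined when one causal model is an abstraction of another, and Beckers, Eberhardt, and Halpern (2019) allowed for error. These definitions let us check a proposed abstraction. They leave open two questions that matter if abstraction is to make complicated models understandable, as BH hoped. Which large models have small abstractions? And is anything lost by using only averages?

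Without a further requirement these questions have dull answers, because the map between the levels can carry out the model's computation itself. Sutter et al. (2025) show how serious this is when causal abstraction is used to interpret neural networks (Geiger et al. 2025). The usual remedy is to assume that the map is linear. We take a different route, suggested by BH's uniform transformations. BH stop a convenient distribution from hiding differences by quantifying over distributions. We stop a convenient choice of clusters from hiding complexity by quantifying over *groupings* of the micro-variables that the clusters must respect. Vote shares pass this test, since they can be reported by region, by age, or by any other division of the voters.

We study recursive models with values in $[0,1]$, and constructive abstractions that predict one outcome to within $\varepsilon$ in all contexts and under all interventions that have a high-level counterpart. Our main result, Theorem 3.8, concerns diffuse models. These include BH's voting example and neural networks of any width with bounded depth and bounded Lipschitz constants. The theorem has two parts:

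- If random groupings admit abstractions with $N$ states, however nonlinear, then the dimension of the model is polynomial in $N$.
- If the depth is $d$, then every grouping admits an abstraction built from averages, with error $O(d\varepsilon)$ and size polynomial in the dimension.

So for diffuse models of bounded depth, the dimension governs the size needed for the worst grouping. Averages are as good as arbitrary macro-variables, up to a polynomial in the size and a constant factor in the error.

Theorem 3.12 gives a test in terms of the equations, with no bound on depth. For equations that take boundedly many forms, log-convex bounds on the interactions guarantee abstractions of bounded size exactly when they satisfy the Denjoy–Carleman condition. If the condition fails, there are models in which a sufficiently accurate abstraction that keeps two given groups apart must retain almost all the bits of the low-level state.

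For linear models and linear maps, Massidda, Magliacane, and Bacciu (2024) study abstraction in terms of the coefficients. Fan and Zhang (2026) study when a strong abstraction must be constructive. The closest precedents for our results lie outside causality. M. Szegedy (1993) showed that Boolean functions with bounded communication complexity under every partition of the inputs are computed by sums in finite commutative monoids. Gorman (1968) and Li, Nguyen, and Woodruff (2014) prove related results for utility functions and streaming algorithms. Szegedy's theorem concerns exact computation of a single function. Ours allows error, needs only random partitions, and has polynomial bounds, but it assumes diffuseness.

Weak regularity (Frieze and Kannan 1999) yields bounded descriptions of properties and functions that can be estimated from a bounded sample (Blais and Yoshida 2019; B. Szegedy 2026), and of dense neural networks (Rauchwerger, Jegelka, and Levie 2026). Ayi, Pouradier Duteil, and Poyato (2024) obtain mean-field limits with interactions of unbounded order. Those results assume sampling or density. Theorem 3.8 starts from arbitrary macro-variables and derives a sampling property as a consequence.

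## 2 Causal models and abstraction: a review

We follow BH, specializing to bounded real values and one outcome of interest.

**Definition 2.1:** A *model* $M$ has endogenous variables $X_1,\dots,X_n$ and $T$ (the *outcome*), and a set of contexts $u$. The range of each variable contains $\{0,1\}$ and is contained in $[0,1]$. The equations are
$$X_i=F_i(X_1,\dots,X_{i-1},u),\qquad T=F_T(X_1,\dots,X_n,u).$$
$M$ has *depth* $d$ if $X_1,\dots,X_n$ can be divided into layers $\Lambda_1,\dots,\Lambda_d$ so that each $F_i$ depends only on the context and on earlier layers. ∎

We identify $X_i$ with $i\in[n]=\{1,\dots,n\}$. An intervention $S\leftarrow x$ replaces the equations of the variables in $S$ by the constants $x$. We write $T(u,\iota)$ for the outcome in context $u$ under intervention $\iota$. We often use *composition*: extending an intervention by setting further variables to the values that they would take anyway leaves the solution unchanged.

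**Definition 2.2:** A *constructive map* $\tau$ consists of disjoint nonempty sets $Z$ of endogenous variables, called *clusters*, and for each cluster a map $\tau_Z$ from its settings onto the range of a *macro-variable* $Y_Z$. Each such range has at least two elements. Variables in no cluster are marginalized. We require $\{T\}$ to be a cluster, with a real-valued macro-variable $T_H$.

The high-level intervention $\omega_\tau(\iota)$ is defined if, for every cluster $Z$, the values of $\tau_Z$ on the settings compatible with $\iota$ form either a single point or the whole range of $Y_Z$. In the first case $\omega_\tau(\iota)$ sets $Y_Z$ to that point. In the second it leaves $Y_Z$ alone. ∎

This is BH's map $\omega_\tau$, written out for constructive $\tau$. It is defined on all interventions on unions of clusters, so every high-level intervention is in its image.

**Definition 2.3:** An *$\varepsilon$-abstraction* of $M$ consists of a constructive map $\tau$, a recursive causal model $M_H$ on its macro-variables, and a surjection $\tau_{\mathcal U}$ from the contexts of $M$ to those of $M_H$, such that
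$$\big|T(u,\iota)-T_H(\tau_{\mathcal U}(u),\omega_\tau(\iota))\big|\le\varepsilon$$
for all $u$ and all $\iota$ on which $\omega_\tau$ is defined. Its *size* is the number of joint settings of the macro-variables. ∎

A constructive abstraction in BH's exact sense is an $\varepsilon$-abstraction whenever $T_H$ records $T$ to within $\varepsilon$. Fan and Zhang (2026) point out that consistency on the whole domain of $\omega_\tau$ is a demanding requirement for aggregates. Our constructions meet it, while our lower bounds use only interventions that set each cluster entirely or not at all.

## 3 From abstractions to averages

We first describe the abstractions and the models that we consider, then define the dimension, and then state the two theorems. Proofs are in the appendix.

### 3.1 Groupings and diffuse models

**Example 3.1:** Let the context determine $X_1,\dots,X_n$ directly, and let $T=f(X_1,\dots,X_n)$ for an arbitrary $f$. Put all the $X_i$ in one cluster. Let its macro-variable record $f(x)$ to within $\varepsilon$, and also whether $x$ is all 0s or all 1s. Because of these two flags, an intervention that touches the cluster is in the domain of $\omega_\tau$ only if it fixes the macro-variable. We get an $\varepsilon$-abstraction of size $O(1/\varepsilon^2)$, however complicated $f$ is. ∎

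This abstraction explains nothing, and its construction breaks down when the cluster has to be divided. That suggests the following definition.

**Definition 3.2:** A *grouping* is a partition of $[n]$ into groups, which may be empty. An abstraction *respects* it if every cluster other than $\{T\}$ lies within a group.

$M$ is *$(N,k,\varepsilon)$-splittable* if the following holds for every $S\subseteq[n]$. For at least half of the colorings $c:S\to[k]$, the grouping formed by the $k$ color classes and $[n]\setminus S$ is respected by an $\varepsilon$-abstraction of size at most $N$. ∎

Different colorings may use unrelated abstractions, and nothing is assumed about their maps or their equations.

From now on each model comes with *weights* $\mu_i>0$, $i\in[n]$, that sum to 1. For settings $x,y$ of a set $S\subseteq[n]$, let $\|x-y\|=\sum_{i\in S}\mu_i|x_i-y_i|$.

**Definition 3.3:** Let $C\ge1$ and $0<\varepsilon\le1$. $M$ is *$(C,\varepsilon)$-diffuse* if, for all $S\subseteq[n]$, all settings $x,y$ of $S$, and all contexts $u$,
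$$|T(u,S\leftarrow x)-T(u,S\leftarrow y)|\le C\|x-y\|+\varepsilon.\qquad∎$$

**Example 3.4:** In BH's voting example, each voter responds to two advertisements in a way determined by the context. Let $T$ be the vote share. Give each advertisement weight $1/4$ and divide the remaining weight equally among the voters. The model is $(4,\varepsilon)$-diffuse for every $\varepsilon$ and any number of voters.

Next consider a neural network with $d$ layers of equal width and activations in $[0,1]$, with the first layer determined by the context. Suppose that the maps from each layer to the next, and from the last layer to $T$, are $\sigma$-Lipschitz in the root-mean-square norm, where $\sigma\ge1$. Use equal weights, and let $a_\ell$ be the average over layer $\ell$ of $|x_i-y_i|$, taken to be 0 outside $S$. By induction on the layers, the two outcomes differ by at most
$$\sigma^d\sum_\ell\sqrt{a_\ell}\;\le\; d\sigma^d\sqrt{\|x-y\|}\;\le\;\frac{d^2\sigma^{2d}}{4\varepsilon}\|x-y\|+\varepsilon .$$
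So the network is diffuse, with a constant independent of its width. ∎

### 3.2 Contrasts and averages

Give $[n]\times[0,1)$ the probability measure $\nu$ that is the product of $\mu$ and Lebesgue measure, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. For a setting $x$ of $S$, let $\chi(x)$ be the indicator function of $\{(i,t):i\in S,\ t<x_i\}$. For binary variables, $\chi(x)$ is essentially $x$ itself, and the inner product is the weighted dot product.

**Definition 3.5:** A *contrast* on $S\subseteq[n]$ is a pair $(x,y)$ of settings of $S$. Its *direction* is $\chi(x)-\chi(y)$, and its *effect* is
$$\sup_u|T(u,S\leftarrow x)-T(u,S\leftarrow y)|.$$
A sequence of contrasts with directions $v^1,v^2,\dots$ is *$\gamma$-orthogonal* if $|\langle v^j,v^l\rangle|\le\gamma$ whenever $j\neq l$. The *dimension* $\dim_{\delta,\gamma}(M)$ is the supremum of the lengths of $\gamma$-orthogonal sequences of contrasts on a common set, each with effect greater than $\delta$. ∎

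A direction takes values in $\{-1,0,1\}$, and its squared norm is $\|x-y\|\le1$. The definition is modeled on the statistical query dimension of Blum et al. (1994).

**Definition 3.6:** A *dictionary* for a nonempty set $Z\subseteq[n]$ is a finite set of measurable functions $\phi:Z\times[0,1)\to[-1,1]$ that includes the constant 1. The *$\phi$-average* of a setting $x$ of $Z$ is
$$\frac{\langle\chi(x),\phi\rangle}{\mu(Z)}=\frac1{\mu(Z)}\sum_{i\in Z}\mu_i\int_0^{x_i}\phi(i,t)\,dt .$$
Let $1/\gamma\ge2$ be an integer. A *$\gamma$-code* assigns to each $x$, as a function of its averages, a list $\psi_1,\dots,\psi_h$ of at most $4/\gamma^2$ dictionary elements or their negatives, such that
$$\Big|\Big\langle\chi(x)-\tfrac\gamma2(\psi_1+\dots+\psi_h),\,\phi\Big\rangle\Big|\le\tfrac\gamma2\,\mu(Z)$$
for all $\phi$ in the dictionary.

An abstraction is *averaging* if, for some $\gamma$, $T_H$ is $T$ rounded down to a multiple of $\gamma$ and every other $\tau_Z$ is a $\gamma$-code. ∎

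The 1-average is the weighted mean of the cluster. If the variables are binary and $\phi$ is the direction of a contrast, then the $\phi$-average is a difference of two weighted head counts, divided by $\mu(Z)$. Codes can be found by matching pursuit (Mallat and Zhang 1993).

**Lemma 3.7:** *Every dictionary with $m$ elements has a $\gamma$-code. The code takes at most $(2m+1)^{4/\gamma^2}$ values, and the averages of two settings with the same code differ by at most $\gamma$.*

### 3.3 The size of an abstraction

**Theorem 3.8:** *Let $M$ be $(C,\varepsilon)$-diffuse, let $k=\lceil2C^2/\varepsilon^2\rceil$, and let $D=\dim_{8\varepsilon,1/k}(M)$. Then $D$ is finite, and the following hold.*

*(a) If $M$ is $(N,k,\varepsilon)$-splittable, then*
$$D<(2kN^2)^{1+2k^2\ln k}.$$
*If in addition no weight exceeds $1/(k^2\ln(2kN^2))$, then $D<kN^2$.*

*(b) If $M$ has depth $d$, then every grouping with at most $g$ groups is respected by an averaging $(8d+11)\varepsilon$-abstraction, with $\gamma=1/k$, of size at most*
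$$(k+1)\big(2^{gd+1}D+3\big)^{4k^2gd}.$$

Neither bound involves $n$. The idea behind (a) is as follows. If there are many contrasts, the abstraction must confuse $k$ of them. Since it respects the coloring, it also confuses them with a patchwork that copies a different one of the $k$ on each color class. In a diffuse model, a random patchwork acts like the mean of its ingredients. But the mean of $k$ nearly orthogonal directions is short, so it cannot have a large effect.

**Corollary 3.9:** *Let $M$ be $(C,\varepsilon)$-diffuse and $(N,k,\varepsilon)$-splittable, with $k$ as above, and let $N'=(2kN^2)^{1+2k^2\ln k}$.*

*(a) If $M$ has depth $d$, then every grouping with at most $g$ groups is respected by an averaging $(8d+11)\varepsilon$-abstraction of size at most $N^b$, where $b$ depends only on $k$, $g$, and $d$.*

*(b) Take any $\varepsilon$-abstraction of $M$ with $s$ clusters besides $\{T\}$. Each such cluster $Z$ has a $1/k$-code, with a dictionary of at most $2^sN'+1$ elements, that determines $Y_Z$ in the following sense. If $x$ and $y$ have the same code, then $Y_Z\leftarrow\tau_Z(x)$ and $Y_Z\leftarrow\tau_Z(y)$ give values of $T_H$ within $10\varepsilon$ of each other, in every context and alongside any intervention on the other macro-variables.*

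*(c) For each $S\subseteq[n]$ there is a rule that inspects an unknown setting $x$ of $S$ at no more than $\lceil8k^2\ln(200N')\rceil$ variables, drawn independently from $\mu$, and returns a setting $y$. For every $x$, with probability at least $0.99$ the contrast $(x,y)$ has effect at most $8\varepsilon$.*

Parts (b) and (c) need no bound on depth. Part (b) says that every macro-variable of such a model is a function of averages, apart from distinctions with little causal effect. Part (c) says that a poll of size proportional to the number of bits in the abstractions predicts the outcome.

Diffuseness cannot be dropped from Theorem 3.8(a).

**Example 3.10:** In Example 3.1, let the variables be binary and let $f$ be parity. Given $g$ groups, record the parity and the two flags of each nonempty group. This is an exact abstraction of size at most $2\cdot4^g$. Yet the $n$ contrasts between the zero vector and the unit vectors have effect 1 and are orthogonal, whatever the weights. ∎

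### 3.4 A threshold for the existence of abstractions

We now ask what the equations must be like for abstractions of bounded size to exist. For a function $F$ of the settings of $[n]$, the *interaction* of a set $S$ between settings $x$ and $y$ is
$$\Delta_SF(x,y)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(y_A,x_{[n]\setminus A}).$$
For one variable this is its direct effect. For two, it is the change in the effect of one caused by changing the other.

**Definition 3.11:** Let $B=(B_0,B_1,\dots)$ be positive, with $B_0=1$ and $B_q/B_{q-1}$ nondecreasing. The class $\mathcal C(B,r)$ consists of the weighted models in which every equation $F$, including that of $T$, satisfies two conditions.

- In every context, $|\Delta_SF(x,y)|\le B_{|S|}\prod_{i\in S}\mu_i|x_i-y_i|$ for all nonempty $S$ and all $x,y$.
- As the context varies, $F(\cdot,u)$ ranges over at most $r$ functions, up to additive constants. ∎

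For smooth equations, the first condition holds if the mixed partial derivative in the variables of $S$ is at most $B_{|S|}\prod_{i\in S}\mu_i$ in absolute value. The second allows additive noise and finitely many response types. The voting model of Example 3.4 is in $\mathcal C(B,16)$ with $B_q=4^qq!$. No two variables are required to behave alike.

**Theorem 3.12:**

*(a) Suppose that $\sum_{q\ge1}B_{q-1}/B_q=\infty$. For all $\varepsilon\in(0,1]$, $g$, and $r$, there is an $N$ with the following property. For every model in $\mathcal C(B,r)$, every grouping with at most $g$ groups is respected by an averaging $\varepsilon$-abstraction of size at most $N$.*

*Moreover, in every context and under every intervention in the domain of $\omega_\tau$, the high-level solution gives each $Y_Z$ other than $T_H$ the value $\tau_Z(z_Z)$, for a single setting $z$ within distance $\varepsilon$ of the low-level solution on $[n]$. If $B_q=A^qq!$, then $\log N$ can be taken polynomial in $1/\varepsilon$, for fixed $A$, $g$, and $r$.*

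*(b) Suppose that $\sum_{q\ge1}B_{q-1}/B_q<\infty$. For every $\theta>0$ there is an $\varepsilon>0$ with the following property. For every $n$, there are a model in $\mathcal C(B,1)$ of depth 1, with $2n$ binary variables besides $T$, and a grouping into two groups, such that every $\varepsilon$-abstraction respecting the grouping has size at least $2^{2n(1-\theta)}$.*

Thus interactions of order $q$ that grow like $q!$ can always be abstracted, while interactions that grow like $(q!)^{1.01}$ cannot. In (a), every macro-variable is predicted, and not just the outcome. In (b), the abstraction may use any macro-variables at all. The models in (b) store exponentially many patterns, in the manner of a dense associative memory (Krotov and Hopfield 2016), and respond only when both groups are near the same pattern.

The dividing line is the Denjoy–Carleman condition for quasi-analyticity (Hörmander 1990, Section 1.3). When the series diverges, the low-order interactions nearly determine an equation, and these can be summarized by averages. When it converges, an equation can hide a separate bump at each pattern.

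## 4 Discussion and Conclusions

For diffuse models of bounded depth, if small abstractions survive the splitting of clusters, then small abstractions by averages exist too. The resulting macro-variables name a few elements of a dictionary built from families of nearly orthogonal directions, each with a causal effect. This resembles the picture of features in superposition proposed for neural networks (Elhage et al. 2022). Here the picture follows from assumptions about interventions. For real-valued variables, however, our averages apply a Lipschitz function to each variable before summing, so they are additive but need not be linear.

The results have limits. They concern constructive abstractions, and a model may have a useful abstraction for one natural grouping without being splittable. Theorem 3.8 measures error only at the outcome, loses a factor proportional to the depth in the error, and has large exponents. We have not given an efficient way to find the dictionaries.

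Two questions seem especially worth pursuing. The first is what replaces averages in models that are not diffuse. Example 3.10 shows that modular sums must then be allowed. The second is whether trained networks have small dimension. Theorem 3.8 makes this a concrete question, since a long sequence of nearly orthogonal effective contrasts certifies that a diffuse network has no small abstraction for some grouping.

## A Appendix: Proofs

**Proof of Lemma 3.7:** Use the inner product $\langle\cdot,\cdot\rangle/\mu(Z)$, in which $\chi(x)$ and the dictionary elements have norm at most 1. Start with the residual $w=\chi(x)$. While some signed dictionary element $\psi$ has inner product greater than $\gamma/2$ with $w$, take the first such $\psi$ in a fixed order, add it to the list, and subtract $\frac\gamma2\psi$ from $w$.

Each step lowers the squared norm of $w$ by more than $\gamma^2/2-\gamma^2/4=\gamma^2/4$. So there are at most $4/\gamma^2$ steps. The choices depend only on the averages of $x$, and the stopping condition is the required inequality. The remaining claims follow by counting lists and by the triangle inequality. ∎

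In the proofs of Theorem 3.8 and Corollary 3.9 we use $k\ge2$, $C\sqrt{2/k}\le\varepsilon$, and $2C/k\le\varepsilon$. We also use the inequality of McDiarmid (1989): if $Q$ is a function of independent random variables, and changing the $i$th changes $Q$ by at most $c_i$, then
$$\Pr(Q>\mathbb EQ+t)\le\exp\Big(-2t^2\big/\textstyle\sum_ic_i^2\Big).$$

**Proof of finiteness and of Theorem 3.8(a):** By diffuseness, a contrast with effect greater than $8\varepsilon$ has a direction of squared norm greater than $7\varepsilon/C$, and $7\varepsilon/C>1/k$. So the directions in a $1/k$-orthogonal sequence of such contrasts are a fixed positive distance apart. All directions lie in a compact subset of $L^2(\nu)$, so $D$ is finite.

Fix $S$, and put
$$m=kN^2,\qquad \eta=\frac1{k^2\ln(2m)},\qquad H=\{i\in S:\mu_i>\eta\}.$$
We show that a $1/k$-orthogonal sequence of contrasts on $S$ with effects greater than $8\varepsilon$ has fewer than $mk^{2|H|}$ terms. Both bounds follow, since $|H|<k^2\ln(2m)$ in general and $H$ is empty under the additional assumption.

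Suppose that there is a sequence with $mk^{2|H|}$ terms $(x^j,y^j)$, with directions $v^j$. Write $f_u(x)=T(u,S\leftarrow x)$. After swapping $x^j$ and $y^j$ where necessary, there are contexts $u_j$ with
$$f_{u_j}(x^j)-f_{u_j}(y^j)>8\varepsilon. \tag{1}$$
Divide $[0,1]$ into $k$ intervals of length $1/k$. By the pigeonhole principle we can keep $m$ terms such that, for each $i\in H$, all the $x^j_i$ lie in one interval and all the $y^j_i$ lie in one interval.

Let $\bar f_u(x)=\inf_y\,(f_u(y)+C\|x-y\|)$. This function is $C$-Lipschitz, and diffuseness gives $f_u-\varepsilon\le\bar f_u\le f_u$.

Choose a coloring $c:S\to[k]$ uniformly at random. For a tuple $J=(j_1,\dots,j_k)$ of distinct indices, define the patchworks $x^J$ and $y^J$ by $x^J_i=x_i^{j_{c(i)}}$ and $y^J_i=y_i^{j_{c(i)}}$. Let
$$Q_J=\bar f_{u_{j_1}}(x^J)-\bar f_{u_{j_1}}(y^J).$$

*The mean of $Q_J$ is small.* Let $\bar v=\frac1k\sum_av^{j_a}$. Each patchwork has independent coordinates, and
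$$\Pr(x^J_i>t)-\Pr(y^J_i>t)=\bar v(i,t).$$
The mean of $Q_J$ depends only on the separate distributions of $x^J$ and $y^J$, so we may couple them as we like. Couple $x^J_i$ and $y^J_i$ by their quantiles, independently for each $i$. Their expected distance is then $\int_0^1|\bar v(i,t)|\,dt$. Hence
$$\mathbb EQ_J\le C\int|\bar v|\,d\nu\le C\langle\bar v,\bar v\rangle^{1/2}\le C\sqrt{2/k}\le\varepsilon, \tag{2}$$
where the third inequality uses $\langle v^j,v^j\rangle\le1$ and $1/k$-orthogonality.

*All the $Q_J$ are usually small.* Changing the colors on $H$ in any way moves each patchwork by at most $1/k$, and so changes $Q_J$ by at most $2C/k\le\varepsilon$. By (2), the mean of $Q_J$ given the colors on $H$ is therefore at most $2\varepsilon$. Changing the color of one $i\notin H$ changes $Q_J$ by at most $2C\mu_i$, and $\sum_{i\in S\setminus H}\mu_i^2\le\eta$. McDiarmid's inequality, applied given the colors on $H$, yields
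$$\Pr(Q_J>3\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{2C^2\eta}\Big)\le\exp\Big(-\frac1{k\eta}\Big)=(2m)^{-k}.$$
There are at most $m^k$ tuples. So with probability at least $1-2^{-k}>1/2$, we have $Q_J\le3\varepsilon$ for all $J$.

*Some $Q_J$ is large.* By splittability, there is a coloring for which all $Q_J\le3\varepsilon$ and whose grouping is respected by an $\varepsilon$-abstraction of size at most $N$. Every cluster lies inside $S$ or is disjoint from it. So $\omega_\tau(S\leftarrow x)$ is defined for every $x$, and takes at most $N$ values. As $m=kN^2$, there are $k$ indices $j_1,\dots,j_k$ that share the pair
$$\big(\omega_\tau(S\leftarrow x^j),\ \omega_\tau(S\leftarrow y^j)\big).$$

Let $J$ be this tuple. Each cluster inside $S$ lies in one color class, where $x^J$ agrees with one of the $x^{j_a}$. Therefore $\omega_\tau(S\leftarrow x^J)=\omega_\tau(S\leftarrow x^{j_1})$, and so $|f_u(x^J)-f_u(x^{j_1})|\le2\varepsilon$ for every $u$. The same holds for $y$. By (1),
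$$f_{u_{j_1}}(x^J)-f_{u_{j_1}}(y^J)>4\varepsilon.$$
Thus $Q_J>3\varepsilon$, a contradiction. ∎

The next lemma turns a bound on the dimension into codes.

**Lemma A.1:** *In the setting of Theorem 3.8, any $s$ disjoint nonempty subsets of $[n]$ have $1/k$-codes, with dictionaries of at most $2^sD+1$ elements, with the following property. If $S$ is a union of some of the sets, and two settings of $S$ have the same code on each set in the union, then they form a contrast with effect at most $8\varepsilon$.*

**Proof:** For each such union $S$, choose a longest $1/k$-orthogonal sequence of contrasts on $S$ with effects greater than $8\varepsilon$. It has at most $D$ directions $v^l$. By maximality,
$$|\langle\chi(x)-\chi(y),v^l\rangle|\le1/k\text{ for all }l\quad\Longrightarrow\quad(x,y)\text{ has effect at most }8\varepsilon. \tag{3}$$
Let the dictionary of a set $Z$ consist of the constant 1 and the restrictions to $Z$ of the directions chosen for all unions containing $Z$. If $x$ and $y$ have the same codes, then Lemma 3.7 bounds the contribution of $Z$ to each inner product in (3) by $\mu(Z)/k$. These bounds sum to at most $1/k$. ∎

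Both upper bounds use the following high-level model. Suppose that we have a grouping and a partition of $[n]$ into *blocks* $\Lambda_1,\dots,\Lambda_L$. Take as clusters $\{T\}$ and the nonempty intersections of blocks with groups. Suppose that each cluster $Z\ne\{T\}$ has a $\gamma$-code $\tau_Z$, and let the range of $Y_Z$ be its image. The all-0 and all-1 settings have different codes, because their means differ by more than $\gamma$. Let $\tau_T$ round down to a multiple of $\gamma$.

Choose a representative setting for each value of each code. Write $\hat z$ for the result of replacing $z$, on each cluster, by the representative of its code. The *induced model* has these equations:

- For $Z\subseteq\Lambda_\ell$, give the clusters in earlier blocks the representatives of their macro-values, and give all other variables the value 0. Evaluate $F_i$ for $i\in Z$, and apply $\tau_Z$.
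- For $T_H$, evaluate $F_T$ at the representatives of all the macro-values, and apply $\tau_T$.

This model is recursive. Its contexts are the finitely many tables of equations that arise as $u$ varies, and $\tau_{\mathcal U}(u)$ is the table for $u$.

**Lemma A.2:** *Fix $u$ and an intervention $\iota$ in the domain of $\omega_\tau$, and let $x$ be the low-level solution on $[n]$. Let $S\subseteq[n]$ be the union of the clusters in $[n]$ whose macro-variables $\omega_\tau(\iota)$ sets, and let $W$ be the set of variables in $[n]\setminus S$ that $\iota$ sets. Define $z$, block by block, by*
$$z_i=x_i\quad(i\in S),\qquad z_i=F_i(\hat z^{<\ell},u)\quad(i\in\Lambda_\ell\setminus S),$$
*where $\hat z^{<\ell}$ agrees with $\hat z$ on the blocks before $\Lambda_\ell$ and is 0 elsewhere.*

*Then $\mu(W)\le2\gamma$, and the high-level solution has $Y_Z=\tau_Z(z_Z)$ for all $Z\neq\{T\}$. If $\iota$ sets $T$, then $T_H$ is within $\gamma$ of $T$. Otherwise $T_H$ is within $\gamma$ of $F_T(\hat z,u)$.*

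**Proof:** If $Z\subseteq S$, then $x_Z$ is compatible with $\iota$, so $\omega_\tau(\iota)$ sets $Y_Z$ to $\tau_Z(x_Z)$. The claims about the solution now follow by induction on the blocks.

If $Z\subseteq[n]\setminus S$, then all values of $Y_Z$ are compatible with $\iota$. So there are two settings of $Z$, compatible with $\iota$, that have the codes of the all-0 and all-1 settings. Their means differ by at least $1-2\gamma$, and they agree on $W\cap Z$. Hence $\mu(W\cap Z)\le2\gamma\mu(Z)$. Now sum over $Z$. ∎

**Proof of Theorem 3.8(b):** Use the nonempty layers as blocks, so that there are at most $gd$ clusters besides $\{T\}$. Take the codes of Lemma A.1 and the induced model. The bound on the size follows from Lemma 3.7.

Use the notation of Lemma A.2. If $\iota$ sets $T$, the error is at most $1/k\le\varepsilon$, so assume that it does not. By composition, $T(u,\iota)$ is the outcome of setting $S\cup W$ as in $x$. Also by composition, $T(u,S\leftarrow x_S)$ is the outcome of setting $S$ as in $x$ and $W$ to some other values. By diffuseness,
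$$|T(u,\iota)-T(u,S\leftarrow x_S)|\le C\mu(W)+\varepsilon\le2\varepsilon .$$

Let $S_\ell=S\cup\Lambda_1\cup\dots\cup\Lambda_\ell$, and let $t_\ell$ be the outcome of setting $S_\ell$ as in $\hat z$. By Lemma A.1, $|T(u,S\leftarrow x_S)-t_0|\le8\varepsilon$.

When $S_{\ell-1}$ is set as in $\hat z$, each $i\in\Lambda_\ell\setminus S$ takes the value $z_i$, since it depends only on earlier layers. By composition, $t_{\ell-1}$ is the outcome of setting $S_{\ell-1}$ as in $\hat z$ and $\Lambda_\ell\setminus S$ as in $z$. This setting of $S_\ell$ has the same codes as $\hat z$, so $|t_{\ell-1}-t_\ell|\le8\varepsilon$.

Finally, $t_d=F_T(\hat z,u)$ is within $\varepsilon$ of $T_H$. The total error is at most $2\varepsilon+8(d+1)\varepsilon+\varepsilon=(8d+11)\varepsilon$. ∎

**Proof of Corollary 3.9:** By Theorem 3.8(a), $D<N'$. Part (a) follows from Theorem 3.8(b), since $N\ge2$.

For (b), apply Lemma A.1 to the $s$ clusters. We may assume that the accompanying intervention does not set $T_H$. Since $\tau_{\mathcal U}$ and the maps $\tau_Z$ are surjective, we can lift the context and the accompanying intervention to the low level. The two low-level outcomes differ by at most $8\varepsilon$, and each is within $\varepsilon$ of its high-level counterpart.

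For (c), take the directions $v^l$ chosen for $S$ in (3). Each $\langle\chi(x),v^l\rangle$ is the mean, over $i$ drawn from $\mu$, of a quantity in $[-1,1]$ that depends only on $i$ and $x_i$ and vanishes outside $S$. By Hoeffding's inequality, $q$ samples estimate all these means to within $1/(2k)$, except with probability at most $2D\exp(-q/(8k^2))\le0.01$. Return a setting $y$ whose inner products are all within $1/(2k)$ of the estimates, if there is one. When the estimates are accurate, $x$ itself qualifies, and (3) applies to $(x,y)$. ∎

The last step of the following proof is Bang's (1953) argument for the Denjoy–Carleman theorem.

**Lemma A.3:** *Let $F$ take values in $[0,1]$ and satisfy the interaction bounds of Definition 3.11. Let $1\le p<K$ be integers with $\sum_{q=p+1}^KB_{q-1}/B_q>5$. In any $1/m$-orthogonal sequence of $m$ contrasts $(x^j,y^j)$ on $[n]$, at most $e^{2K}$ terms have $|F(x^j)-F(y^j)|\ge2e^{-p}$.*

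**Proof:** Let $G_x(t)$ be the expected value of $F$ when each variable $i$ is independently $x_i$ with probability $t$ and 0 otherwise. This is a polynomial in $t$, with $G_x(0)=F(0)$ and $G_x(1)=F(x)$. Its $q$th derivative is a sum, over ordered $q$-tuples of distinct variables, of expected interactions of those variables. Since the weights sum to 1, we have $|G_x^{(q)}|\le B_q$ on $[0,1]$. At $t=0$,
$$G_x^{(q)}(0)=q!\sum_{|S|=q}\Delta_SF(0,x).$$
Put
$$G_j=\frac{G_{x^j}-G_{y^j}}2,\qquad\beta_j(t)=\max_{q\ge0}\frac{|G_j^{(q)}(t)|}{e^qB_q}.$$
Then $G_j(0)=0$, $|G_j^{(q)}|\le B_q$ for all $q\ge0$, and $\beta_j$ is continuous.

*Few of the $\beta_j(0)$ are large.* For each $i$, cut $[0,1)$ into cells at the values that variable $i$ takes in the given contrasts. For $q\ge1$, define a kernel $\Gamma_q$ at $((i_1,t_1),\dots,(i_q,t_q))$ as follows. It is 0 unless the $i_h$ are distinct. If they are, let $[a_h,b_h)$ be the cell containing $t_h$. Take the interaction of $\{i_1,\dots,i_q\}$ between the values $a_h$ and $b_h$, with all other variables at 0, and divide it by $\prod_h\mu_{i_h}(b_h-a_h)$.

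The kernel is symmetric, and $|\Gamma_q|\le B_q$. Interactions add when a box is subdivided, so for each setting $x$ in the contrasts,
$$G_x^{(q)}(0)=\int\Gamma_q\,\chi(x)^{\otimes q}\,d\nu^q .$$
Let $v^j$ be the directions, and let $(\Gamma_qv)(w)=\langle\Gamma_q(\cdot,w),v\rangle$, a function of the other $q-1$ arguments. Replace the factors $\chi(x^j)$ by $\chi(y^j)$ one at a time. By symmetry and the Cauchy–Schwarz inequality,
$$|G_j^{(q)}(0)|\le\tfrac q2\,\|\Gamma_qv^j\|_{L^2}.$$

The Gram matrix of the $v^j$ has absolute row sums at most 2. Hence $\sum_j\langle\phi,v^j\rangle^2\le2\langle\phi,\phi\rangle$ for every $\phi$, and so $\sum_j\|\Gamma_qv^j\|_{L^2}^2\le2B_q^2$. It follows that
$$\sum_j\beta_j(0)^2\le\frac12\sum_{q\ge1}q^2e^{-2q}<1 .$$
So at most $e^{2K}$ indices have $\beta_j(0)>e^{-K}$.

*For the other indices, $|G_j(1)|<e^{-p}$.* Suppose instead that $\beta_j(0)\le e^{-K}$ and $\beta_j(1)\ge e^{-p}$. For $p\le q\le K$, let $t_q$ be the first time at which $\beta_j$ equals $e^{-q}$. Then $t_K<\dots<t_p$.

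Fix $q$ with $p<q\le K$, and let the maximum defining $\beta_j(t_{q-1})$ be attained at order $h$. Since $|G_j^{(h)}|\le B_h$, we have $h\le q-1$. On $[t_q,t_{q-1}]$, the function $|G_j^{(h)}|/(e^hB_h)$ rises from at most $e^{-q}$ to $e^{1-q}$. As $\beta_j\le e^{1-q}$ on this interval, its Lipschitz constant there is at most
$$e^{2-q}B_{h+1}/B_h\le e^{2-q}B_q/B_{q-1}.$$
Therefore
$$t_{q-1}-t_q\ge\frac{e-1}{e^2}\cdot\frac{B_{q-1}}{B_q}>\frac{B_{q-1}}{5B_q}.$$
Summing over $q$ gives $t_p-t_K>1$, which is impossible. Since $2G_j(1)=F(x^j)-F(y^j)$, the lemma follows. ∎

**Proof of Theorem 3.12(a):** Put
$$\delta=\frac{\varepsilon}{2+(1+B_1)(2+B_1)e^{B_1}},\qquad p=\lceil\ln(8/\delta)\rceil.$$
Since the series diverges, we can choose $K$ as in Lemma A.3. Let $m=\lceil4re^{2K}/\delta\rceil$ and $\gamma=1/m$, so that $\gamma\le\delta/4$. For settings $x,y$ of $[n]$, define
$$\Phi(x,y)=\sup_u\Big(|F_T(x,u)-F_T(y,u)|+\sum_i\mu_i|F_i(x,u)-F_i(y,u)|\Big).$$

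Consider a $\gamma$-orthogonal sequence of $m$ contrasts, and one equation $F$. Apply Lemma A.3 to each of its at most $r$ forms. The quantity $\sup_u|F(x^j,u)-F(y^j,u)|$ is at least $\delta/4$ for at most $re^{2K}\le m\delta/4$ indices, and it never exceeds 1. So its sum over $j$ is at most $m\delta/2$. The coefficients in $\Phi$ sum to 2, so $\sum_j\Phi(x^j,y^j)\le m\delta$.

Thus a longest $\gamma$-orthogonal sequence of contrasts with $\Phi>\delta$ has fewer than $m$ terms. Divide $[n]$ into consecutive blocks, each of which is a singleton or has weight at most $\delta$. Doing so greedily gives at most $2/\delta+1$ blocks, since any two adjacent blocks have total weight greater than $\delta$. For each cluster, take as dictionary the constant 1 and the restrictions of the directions of that longest sequence. As in Lemma A.1, maximality implies that settings with the same $\gamma$-codes have $\Phi\le\delta$. In particular, $\Phi(\hat z,z)\le\delta$ for every $z$.

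Take the induced model, and use the notation of Lemma A.2. The first-order interaction bounds make every equation $B_1$-Lipschitz. Let $E_i=\sum_{h\le i}\mu_h|z_h-x_h|$. There are three cases for a variable $i$.

- If $i\in S$, then $z_i=x_i$.
- If $i\in W$, then $|z_i-x_i|\le1$.
- Otherwise $x_i=F_i(x,u)$. Also $|z_i-F_i(\hat z,u)|\le B_1\delta$, because the variables that precede $i$ in its own block have weight at most $\delta$. Hence
$$|z_i-x_i|\le B_1\delta+|F_i(\hat z,u)-F_i(z,u)|+B_1E_{i-1}.$$

So $E_i\le(1+B_1\mu_i)E_{i-1}+a_i$ for nonnegative numbers $a_i$ with
$$\sum_ia_i\le\mu(W)+B_1\delta+\Phi(\hat z,z)\le(2+B_1)\delta .$$
It follows that $\|z-x\|=E_n\le e^{B_1}(2+B_1)\delta\le\varepsilon$. The error in the outcome is at most $\gamma+\Phi(\hat z,z)+B_1E_n\le\varepsilon$.

By Lemma 3.7, the size is at most
$$(m+1)(2m+1)^{4m^2g(2/\delta+1)}.$$
If $B_q=A^qq!$, then $B_{q-1}/B_q=1/(Aq)$, and we can take $K=\lceil e^{5A}(p+1)\rceil$. Then $m$ is polynomial in $1/\varepsilon$, and so is the logarithm of the size. ∎

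**Proof of Theorem 3.12(b):** Choose $\rho\in(0,1/4)$ such that the binary entropy of $2\rho$ is at most $\theta$. We first build a bump function by the standard convolution method (Hörmander 1990, Section 1.3).

Choose $p$ with $\sum_{q>p}2B_{q-1}/B_q\le\rho$. Put $\lambda_q=\rho/(p+1)$ for $0\le q\le p$, and $\lambda_q=2B_{q-1}/B_q$ for $q>p$. Let $\psi$ be the density of a sum of independent random variables, uniform on $[-\lambda_q/2,\lambda_q/2]$ for $q\ge0$. It vanishes outside $[-\rho,\rho]$. It is even and log-concave, so $\psi(0)>0$.

The derivative of a convolution with a uniform density on an interval of length $\lambda$ is a difference of two translates, divided by $\lambda$. Hence $\psi$ is smooth, and
$$|\psi^{(q)}|\le\frac{2^q}{\lambda_0\cdots\lambda_q}.$$
For $q>p$ the right side is a fixed multiple of $B_q$. So some positive multiple $\varphi$ of $\psi$ satisfies $|\varphi^{(q)}|\le B_q$ for all $q\ge0$. Let $\varepsilon=\varphi(0)/3$.

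By the Gilbert–Varshamov bound, there is a set $P\subseteq\{0,1\}^n$ of at least $2^{(1-\theta)n}$ patterns whose normalized Hamming distances all exceed $2\rho$. Take $2n$ binary variables of equal weight, determined directly by the context, and divide them into two groups of $n$. Let
$$F_T(w)=\sum_{c\in P}\varphi\big(\|w-(c,c)\|\big).$$

On the solid cube $[0,1]^{2n}$, each $\|w-(c,c)\|$ is an affine function of $w$ with slopes $\pm1/(2n)$. At any point, at most one of these distances is at most $\rho$. So $0\le F_T\le1$, and the partial derivatives of order $q$ are at most $B_q/(2n)^q$ in absolute value. Interactions are integrals of these derivatives over boxes. The other equations are constants in each context, so the model is in $\mathcal C(B,1)$.

For $c\in P$ we have $F_T(c,c)=3\varepsilon$. For distinct $c,c'\in P$, the triangle inequality puts $(c',c)$ at distance greater than $\rho$ from every $(c'',c'')$ with $c''\in P$. So $F_T(c',c)=0$.

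Now take an $\varepsilon$-abstraction that respects the two groups. If $c$ and $c'$ gave the same values to the macro-variables of the first group, then the interventions $(c,c)$ and $(c',c)$ would have the same image under $\omega_\tau$. Their outcomes would then differ by at most $2\varepsilon$, which is false. So the macro-variables of the first group have at least $|P|$ joint settings. The same holds for the second group, and the size is at least $|P|^2\ge2^{2n(1-\theta)}$. ∎
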